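\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\BV}{\underline{\mathfrak{B}}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\intent}{int}

\begin{document}

\title{Boolean Sublattices Forced by Contranominal Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A contranominal subcontext of dimension $d$ gives rise to Boolean
subsemilattices of dimension $d$ in the concept lattice. Koyda and Stumme
obtain Boolean \emph{sublattices} under additional conditions. We determine, up
to a constant factor, what holds without such conditions. If a finite context
with $n$ objects or $n$ attributes has a contranominal subcontext of dimension
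$d\ge1$, then its concept lattice has a Boolean sublattice of dimension at least
$d/(15\lceil\log_2(2n/d)\rceil)$. For all $1\le d\le n$ there is such a context
in which no Boolean sublattice has dimension above
$5d/\lceil\log_2(2n/d)\rceil+3$. It follows that a context whose number of
concepts is exponential in $n$ has a Boolean sublattice of dimension linear in
$n$. We also show that the counting conjecture of Koyda and Stumme is true in
every dimension $k\ge3$ and false for $k=1,2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Formal Concept Analysis (FCA) turns a table of objects and attributes, the
formal context, into a lattice of concepts. This lattice can be exponentially
larger than the table. One would therefore like to infer its substructures from
patterns that are visible in the table.

The best known pattern is the contranominal scale, a square table in which
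exactly the diagonal is empty. It occurs with dimension $d$ precisely if the
concept lattice has a Boolean suborder of dimension $d$~\cite{albano2015}. A
suborder, however, need not respect suprema and infima. Koyda and
Stumme~\cite{koyda2021} studied when it does. They show that the two standard
embeddings $\varphi_1$ and $\varphi_2$ take a contranominal subcontext to a
sub-$\vee$-semilattice and a sub-$\wedge$-semilattice, and hence to a sublattice
if the two images agree. They also prove that the Boolean sublattices correspond
to the Boolean closed-subcontexts. These results describe Boolean sublattices,
but they do not guarantee that a large one exists.

In this paper we prove such a guarantee. Let $n$ be the number of objects or the
number of attributes, whichever is smaller. Given any contranominal subcontext
of dimension $d\ge1$, we find a Boolean subcontext of dimension at least
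\[
  \frac{d}{15\,\lceil\log_2(2n/d)\rceil}
\]
that $\varphi_1$ or $\varphi_2$ maps onto a sublattice. For all $d\le n$ this is
optimal up to a constant factor, once it is rounded up. Thus the price for
preserving both lattice operations is logarithmic in $n/d$. In particular, a
contranominal scale of dimension proportional to $n$ forces a Boolean sublattice
of dimension proportional to $n$. We are not aware of an earlier result for
general contexts that derives a Boolean sublattice of dimension above three from
a contranominal subcontext.

In general the sublattice cannot be found inside the images of the given
subcontext. Our proof uses the objects that destroy the sublattice property:
if they are frequent, they form a larger contranominal scale in a fractional
sense. So they are rare for a largest fractional scale, and a random sample
from that scale contains the generators of a large Boolean sublattice.

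\textbf{All contexts and lattices in this paper are finite.}

Section~\ref{sec:recap} fixes the notation and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:local} gives a local criterion for
Boolean sublattices. Section~\ref{sec:fractional} introduces fractional
contranominal scales. The main result and its sharpness are
Theorems~\ref{thm:main} and~\ref{thm:sharp} in Section~\ref{sec:connection}.
Section~\ref{sec:interplay} treats the number of concepts, sublattices that are
not Boolean, and the conjecture from~\cite{koyda2021}. Open questions follow in
Section~\ref{sec:conclusion}.

\section{Recap on FCA and Notation}
\label{sec:recap}

\subsection{Foundations}

We follow~\cite{fca-book}. Let $\K=(G,M,I)$ be a formal context with derivation
operators $(\cdot)'$ and concept lattice $\BV(\K)$. An object $g$ \emph{has} the
attribute $m$ if $(g,m)\in I$, and \emph{lacks} it otherwise. Extent and intent
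of a concept $x$ are written $\ext(x)$ and $\intent(x)$. Recall that
\[
  \ext(x\wedge y)=\ext(x)\cap\ext(y),\qquad
  \intent(x\vee y)=\intent(x)\cap\intent(y).
\]
The object concept of $g$ is $\gamma g=(g'',g')$ and the attribute concept of
$m$ is $\mu m=(m',m'')$. Exchanging objects and attributes dualizes the concept
lattice. The \emph{direct sum} $\K_1+\K_2$ is the disjoint union of two contexts
in which, additionally, the objects of each summand have all attributes of the
other. Its concept lattice is isomorphic to $\BV(\K_1)\times\BV(\K_2)$.

Let $[k]=\{1,\dots,k\}$. An ordered set is \emph{Boolean of dimension $k$} if it
is isomorphic to the power set $\Pow([k])$. A \emph{suborder} of a lattice is a
subset with the induced order. A \emph{sublattice} is a nonempty subset closed
under $\vee$ and $\wedge$; it need not contain the top or the bottom. An element
is \emph{doubly reducible} if it is both the supremum of two strictly smaller
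elements and the infimum of two strictly larger ones.

\subsection{Embeddings of Subcontexts}

The subcontext on $H\subseteq G$ and $N\subseteq M$ is denoted by $[H,N]$. It is
\emph{Boolean of dimension $k$} if its concept lattice is. The maps
\[
  \varphi_1(A,B)=(A'',A'),\qquad \varphi_2(A,B)=(B',B''),
\]
with derivations taken in $\K$, are order embeddings of the concept lattice of
$\Sc=[H,N]$ into $\BV(\K)$ \cite[Prop.~32]{fca-book}. We write $\varphi_1(\Sc)$
and $\varphi_2(\Sc)$ for their images.

The \emph{contranominal scale} $\N^c(d)$ is the context $([d],[d],\ne)$. A
\emph{contranominal subcontext of dimension $d$} consists of objects
$h_1,\dots,h_d$ and attributes $m_1,\dots,m_d$ such that $h_i$ has $m_j$ iff
$i\ne j$. These are the reduced Boolean subcontexts of~\cite{koyda2021}. We
index the concepts of such a subcontext by the sets $T\subseteq[d]$, so that
\[
  \varphi_1(T)=\bigvee_{i\in T}\gamma h_i\ \le\
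  \bigwedge_{i\notin T}\mu m_i=\varphi_2(T).
\]
Here $\varphi_1$ preserves suprema, $\varphi_2$ preserves infima, and
\begin{equation}
  \label{eq:trace}
  \varphi_1(T)\le x\le\varphi_2(T)\quad\Longrightarrow\quad
  \{i\mid h_i\in\ext(x)\}=T.
\end{equation}

A \emph{closed-subcontext} of $\K$ is a context $(H,N,J)$ with $H\subseteq G$,
$N\subseteq M$ and $J\subseteq I$ all of whose concepts are concepts of $\K$.
The sublattices of $\BV(\K)$ are exactly the concept lattices of the
closed-subcontexts \cite[Thm.~1]{koyda2021}.

\section{Related Work}
\label{sec:related}

Albano and Chornomaz~\cite{albano2015} bound the number of concepts of a context
without a large contranominal subcontext. Thus a large concept lattice has a
large Boolean suborder. Koyda and Stumme~\cite{koyda2021}, whose work is closest
to ours, pass from suborders to subsemilattices and characterize sublattices.
They also introduce a map $\psi$ from Boolean suborders to subcontexts and study
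its compositions with $\varphi_1$ and $\varphi_2$. Our proofs do not use
$\psi$.\footnote{The identity $\varphi_1(\psi(\underline S))=\underline S$ for
Boolean sublattices in \cite[Thm.~3]{koyda2021} needs a further hypothesis. For
the sublattice of $\BV(\N^c(2))$ formed by top and bottom, $\psi$ returns the
whole context, whose image has four elements.} Closed-subcontexts were later
related to the removal of intervals by Felde and Koyda~\cite{felde2022}. Recent
work on Boolean sublattices deals with particular families such as partition
and Tamari lattices~\cite{foldes2026,garber2026}.

In lattice theory, the question of when a suborder forces an isomorphic
sublattice goes back to Poguntke and Rival~\cite{poguntke1974}. The answer is
positive for distributive lattices without doubly reducible elements, which
covers the Boolean lattices up to dimension three. We recall a proof in
Section~\ref{sec:other}, using an argument of Davey and Sands~\cite{davey1977}.
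On the other hand, doubly reducible elements can be removed by splitting them,
a classical device~\cite{day1970,gratzer1979} on which Lemma~\ref{lem:block} is
based. These results do not take the size of the context into account.

The choice of an extremal set in the proof of Lemma~\ref{lem:link} is inspired
by the minimum fragments of Park and Pham~\cite{park2024}. We also use two
standard tools from~\cite{alon2016}. One is the deletion method. The other is
Tur\'an's theorem in the following form: a graph with $s$ vertices and average
degree at most $a$ has an independent set of size at least $s/(1+a)$.

\section{Boolean Subcontexts and Collisions}
\label{sec:local}

We compare the following two parameters.

\begin{definition}
For a context $\K$, let $d(\K)$ be the largest dimension of a contranominal
subcontext of $\K$, and let $b(\K)$ be the largest dimension of a Boolean
sublattice of $\BV(\K)$.
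\end{definition}

Since $d(\K)$ is also the largest dimension of a Boolean
suborder~\cite{albano2015}, we have $b(\K)\le d(\K)$. For a bound in the other
direction, it is not enough to search within the images of a given subcontext.

\begin{example}
\label{ex:chains}
Let $i$ range over $[d]$ and $E$ over the two-element subsets of $[d]$. Take the
$d^2$ objects $h_i,p_E,q_E$ and the $d^2$ attributes $m_i,\bar p_E,\bar q_E$.
All pairs are incident except
\[
  (h_i,m_i),\quad(p_E,\bar p_E),\quad(q_E,\bar q_E),\quad
  \text{and}\quad (h_i,\bar p_E),\ (q_E,m_i)\ \text{ for } i\in E.
\]
The $h_i$ and $m_i$ form a contranominal subcontext $\Sc$, and
$p_E\in\ext(\varphi_1(T))$ iff $E\cap T\ne\emptyset$. Let $U,V\subseteq[d]$ be
incomparable, $i\in U\setminus V$ and $j\in V\setminus U$. Then $p_{\{i,j\}}$
lies in the extent of $\varphi_1(U)\wedge\varphi_1(V)$ but not in that of
$\varphi_1(U\cap V)$. By~\eqref{eq:trace}, this infimum is not in
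$\varphi_1(\Sc)$. So every sublattice of the concept lattice contained in
$\varphi_1(\Sc)$ is a chain. Dually, the attributes $\bar q_E$ show the same for
$\varphi_2(\Sc)$.
\end{example}

We give a name to the obstruction in this example.

\begin{definition}
Two objects $g,h$, possibly equal, \emph{collide over} a concept $y$ if
$(y\vee\gamma g)\wedge(y\vee\gamma h)\ne y$. A \emph{witness} of the collision
is an object
$u\in\bigl(\ext(y\vee\gamma g)\cap\ext(y\vee\gamma h)\bigr)\setminus\ext(y)$.
\end{definition}

Every collision over $y$ has a witness, and every witness lacks some attribute
from $\intent(y)$.

\begin{lemma}
\label{lem:witness}
Let $u$ witness a collision of $g$ and $h$ over $y$, and let $m\in\intent(y)$ be
an attribute that $u$ lacks. Then:
\begin{itemize}
\item[i)] Both $g$ and $h$ lack $m$.
\item[ii)] If an object $v$ has $m$, then $g$ and $h$ collide over
$y\vee\gamma v$.
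\end{itemize}
\end{lemma}

\begin{proof}
i) If $g$ had $m$, then $\gamma u\le y\vee\gamma g\le\mu m$, so $u$ would have
$m$. The same applies to $h$.

ii) Let $z=y\vee\gamma v$. Since $z\le\mu m$, we have $u\notin\ext(z)$. Since
$z\ge y$, the object $u$ lies in the extents of $z\vee\gamma g$ and of
$z\vee\gamma h$. \qed
\end{proof}

\begin{lemma}
\label{lem:injective}
A lattice homomorphism $f$ defined on $\Pow(Y)$ is injective if
$f(\{i\})\ne f(\emptyset)$ for all $i\in Y$.
\end{lemma}

\begin{proof}
If $f(U)=f(V)$ and $i\in U\setminus V$, then
$f(\{i\})=f(\{i\})\wedge f(U)=f(\{i\})\wedge f(V)=f(\emptyset)$. \qed
\end{proof}

Given a concept $x$ and a family $(g_i)_{i\in Y}$ of objects, we write
\[
  x_T:=x\vee\bigvee_{i\in T}\gamma g_i\qquad\text{for }T\subseteq Y.
\]
In the absence of collisions these concepts form a sublattice.

\begin{lemma}
\label{lem:local}
Let $x$ be a concept of $\K$ and $(g_i)_{i\in Y}$ a family of objects outside
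$\ext(x)$. Suppose that for all $T\subseteq Y$ and all distinct
$i,j\in Y\setminus T$ the objects $g_i,g_j$ do not collide over $x_T$. Then
$\{x_T\mid T\subseteq Y\}$ is a Boolean sublattice of dimension $|Y|$. It equals
$\varphi_1(\Sc)$ for a Boolean subcontext $\Sc$ of dimension $|Y|$.
\end{lemma}

\begin{proof}
Clearly $x_U\vee x_V=x_{U\cup V}$. We prove $x_U\wedge x_V=x_W$ for $W=U\cap V$
by induction on the size of the symmetric difference of $U$ and $V$. This is
trivial if $U$ and $V$ are comparable, and it is the hypothesis if
$|U\setminus V|=|V\setminus U|=1$. Otherwise we may assume
$|U\setminus V|\ge2$. Pick $i\in U\setminus V$. The induction hypothesis applies
to the pairs $(U,V\cup\{i\})$ and $(W\cup\{i\},V)$, and gives
\[
  x_U\wedge x_V=x_U\wedge x_{V\cup\{i\}}\wedge x_V
  =x_{W\cup\{i\}}\wedge x_V=x_W.
\]
So $T\mapsto x_T$ is a lattice homomorphism. It is injective by
Lemma~\ref{lem:injective}.

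In particular, $g_i\notin\ext(x_{Y\setminus\{i\}})$. Choose
$m_i\in\intent(x_{Y\setminus\{i\}})$ that $g_i$ lacks, and let
$\Sc=[\ext(x)\cup\{g_i\mid i\in Y\},\{m_i\mid i\in Y\}]$. The only non-incident
pairs of $\Sc$ are the $(g_i,m_i)$. Hence its extents are the sets
$\ext(x)\cup\{g_i\mid i\in T\}$ with $T\subseteq Y$, and $\varphi_1$ maps the
corresponding concept to $x_T$. \qed
\end{proof}

\section{Fractional Contranominal Scales}
\label{sec:fractional}

In Example~\ref{ex:chains} the witnesses $p_E$, with the attributes $\bar p_E$,
form a contranominal subcontext of dimension $\binom d2$. This suggests that
many collisions lead to a larger scale. The statement becomes true once objects
are allowed to carry weights.

\begin{definition}
A \emph{fractional contranominal scale over} a concept $x$ of $\K$ is a map
$w\colon G\setminus\ext(x)\to\mathbb{R}_{\ge0}$ such that
\[
  \sum_{g\in G\setminus m'}w(g)\le1\qquad\text{for all }m\in\intent(x).
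\]
Its \emph{dimension} is $|w|:=\sum_g w(g)$. We denote by $\tau(\K)$ the largest
dimension of such a scale over any concept of $\K$.
\end{definition}

Every object outside $\ext(x)$ lacks an attribute from $\intent(x)$, so all
weights are at most $1$ and the maximum exists by compactness. For fixed $x$,
this linear program is dual to the fractional covering of $G\setminus\ext(x)$ by
the sets $G\setminus m'$ with $m\in\intent(x)$.

For the rest of this section assume $I\ne G\times M$. Then $\tau:=\tau(\K)\ge1$,
as we can put weight $1$ on one object outside the smallest extent. Fix a
concept $x$ and a fractional contranominal scale $w$ over $x$ with $|w|=\tau$,
and let $\eps:=1/\tau$. A \emph{random object} is one that equals
$g\in G\setminus\ext(x)$ with probability $\eps\,w(g)$. By definition,
\begin{equation}
  \label{eq:spread}
  \Pr[\text{a random object lacks }m]\le\eps
  \qquad\text{for all }m\in\intent(x).
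\end{equation}

\begin{lemma}
\label{lem:collision}
For every concept $y\ge x$, two independent random objects collide over $y$ with
probability at most $\eps$.
\end{lemma}

\begin{proof}
Let $\beta$ be this probability. For each ordered pair $(g,h)$ of objects
outside $\ext(x)$ that collide over $y$, choose a witness $u(g,h)$. For
$u\in G\setminus\ext(y)$ let
\[
  w^*(u):=\sum_{(g,h)\colon u(g,h)=u}w(g)\,w(h).
\]
Then $|w^*|=\tau^2\beta$. Let $m\in\intent(y)\subseteq\intent(x)$. If $u(g,h)$
lacks $m$, then so do $g$ and $h$ by Lemma~\ref{lem:witness}~i). Therefore
\[
  \sum_{u\in G\setminus m'}w^*(u)\le
  \Bigl(\sum_{g\in G\setminus m'}w(g)\Bigr)^{2}\le1.
\]
So $w^*$ is a fractional contranominal scale over $y$. The maximality of $\tau$
yields $\tau^2\beta\le\tau$, that is, $\beta\le\eps$. \qed
\end{proof}

Now let $g_1,\dots,g_s$ be independent random objects, and form the concepts
$x_T$ for $T\subseteq[s]$. Call two distinct indices $i,j$ \emph{linked} if $g_i$
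and $g_j$ collide over $x_T$ for some $T\subseteq[s]\setminus\{i,j\}$. Summing
Lemma~\ref{lem:collision} over all $T$ would cost a factor $2^{s-2}$. We can do
much better, because a collision tends to survive when $T$ grows.

\begin{lemma}
\label{lem:link}
Two distinct indices $i,j\in[s]$ are linked with probability at most
$\eps(1+\eps)^{s-2}$.
\end{lemma}

\begin{proof}
Let $R=[s]\setminus\{i,j\}$. For $T\subseteq R$, let $\mathcal E_T$ be the event
that $g_i$ and $g_j$ collide over $x_T$, but over none of the concepts
$x_{T\cup\{l\}}$ with $l\in R\setminus T$. If $i$ and $j$ are linked, then
$\mathcal E_T$ occurs for any inclusion-maximal $T\subseteq R$ with a collision.

Fix $T$. The concept $x_T\ge x$ depends only on the $g_l$ with $l\in T$, so it is
independent of $(g_i,g_j)$. By Lemma~\ref{lem:collision}, $g_i$ and $g_j$
collide over $x_T$ with probability at most $\eps$. Condition on values of the
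$g_l$, $l\in T\cup\{i,j\}$, for which they do. Choose, depending only on these
values, a witness and an attribute $m\in\intent(x_T)\subseteq\intent(x)$ that
the witness lacks. By Lemma~\ref{lem:witness}~ii), $\mathcal E_T$ can occur only
if every $g_l$ with $l\in R\setminus T$ lacks $m$. By~\eqref{eq:spread} and
independence, this has conditional probability at most $\eps^{|R\setminus T|}$.
Hence
\[
  \Pr[i,j\text{ are linked}]\le\sum_{T\subseteq R}\Pr[\mathcal E_T]
  \le\sum_{T\subseteq R}\eps^{1+|R\setminus T|}=\eps(1+\eps)^{s-2},
\]
as claimed. \qed
\end{proof}

The resulting bound does not depend on the size of the context.

\begin{theorem}
\label{thm:fractional}
Let $\K=(G,M,I)$ be a context with $I\ne G\times M$. Then $\K$ has a Boolean
subcontext $\Sc$ of dimension at least $\tau(\K)/(1+\eu)$ such that
$\varphi_1(\Sc)$ is a sublattice of $\BV(\K)$. Here $\eu$ is Euler's number.
\end{theorem}

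\begin{proof}
Take $s=\lceil\tau\rceil$, so that $(s-1)\eps<1$. Consider the graph on $[s]$
whose edges are the linked pairs. By Lemma~\ref{lem:link}, the expected value of
its average degree is at most
\[
  (s-1)\,\eps\,(1+\eps)^{s-2}\le(s-1)\,\eps\,\eu^{(s-1)\eps}<\eu.
\]
Fix objects $g_1,\dots,g_s$ outside $\ext(x)$ for which the average degree is at
most $\eu$. By Tur\'an's theorem the graph has an independent set $Y$ with
$|Y|\ge s/(1+\eu)$. The family $(g_i)_{i\in Y}$ satisfies the hypothesis of
Lemma~\ref{lem:local}. \qed
\end{proof}

\section{Connecting Contranominal Subcontexts and Boolean Sublattices}
\label{sec:connection}

We now return to ordinary contranominal subcontexts. For integers $1\le d\le n$
let
\[
  \ell(n,d):=\lceil\log_2(2n/d)\rceil\ \ge 1.
\]

\subsection{Existence of Large Boolean Sublattices}

The objects of a contranominal subcontext need not carry much weight over the
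bottom concept, since many of them may lack one and the same attribute of $\K$.
We get rid of such attributes by moving up in the lattice.

\begin{lemma}
\label{lem:tau}
If $\K=(G,M,I)$ has a contranominal subcontext of dimension $d\ge1$, then
$\tau(\K)\ge d/(4\,\ell(|M|,d))$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_d$ and $m_1,\dots,m_d$ form the subcontext and let
$t=\ell(|M|,d)$. For $m\in M$ put $C_m=\{i\in[d]\mid h_i\text{ lacks }m\}$, and
call $m$ \emph{heavy} if $|C_m|\ge t+1$. Choose $D_0\subseteq[d]$ uniformly at
random, and let $Z$ be the number of heavy attributes with $C_m\subseteq D_0$.
The expected value of $|D_0|-Z$ is at least
\[
  d/2-|M|\,2^{-t-1}\ge d/4.
\]
Fix $D_0$ with $|D_0|-Z\ge d/4$, and delete from it one element of $C_m$ for each
of these $Z$ attributes. The remaining set $D$ has at least $d/4$ elements, and
no heavy attribute satisfies $C_m\subseteq D$.

Let $x=\varphi_1([d]\setminus D)$. Then $\intent(x)=\{m\mid C_m\subseteq D\}$.
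For $i\in D$ we have $m_i\in\intent(x)$ and hence $h_i\notin\ext(x)$. Give weight
$1/t$ to each $h_i$ with $i\in D$, and weight $0$ to all other objects outside
$\ext(x)$. As $\intent(x)$ contains no heavy attribute, this is a fractional
contranominal scale over $x$. Its dimension is $|D|/t\ge d/(4t)$. \qed
\end{proof}

This gives our main result.

\begin{theorem}
\label{thm:main}
Let $\K=(G,M,I)$ be a context with a contranominal subcontext of dimension
$d\ge1$, and let $n=\min(|G|,|M|)$. Then:
\begin{itemize}
\item[i)] There is a Boolean subcontext $\Sc_1$ of dimension at least
$d/(15\,\ell(|M|,d))$ such that $\varphi_1(\Sc_1)$ is a sublattice of $\BV(\K)$.
\item[ii)] There is a Boolean subcontext $\Sc_2$ of dimension at least
$d/(15\,\ell(|G|,d))$ such that $\varphi_2(\Sc_2)$ is a sublattice of $\BV(\K)$.
\item[iii)] $b(\K)\ge d/(15\,\ell(n,d))$. Equivalently, $\K$ has a
closed-subcontext whose concept lattice is Boolean of at least this dimension.
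\end{itemize}
\end{theorem}

\begin{proof}
Statement i) follows from Lemma~\ref{lem:tau} and Theorem~\ref{thm:fractional},
since $4(1+\eu)<15$. Exchanging objects and attributes exchanges $\varphi_1$ and
$\varphi_2$, which gives ii). Statement iii) follows from i) and ii). \qed
\end{proof}

\subsection{Contexts with Small Boolean Sublattices}

To show that the logarithmic loss is necessary, we take direct sums of the
following contexts.

\begin{lemma}
\label{lem:block}
For $t\ge3$, the context $\mathbb D_t:=(\Pow([t]),\Pow([t]),\subsetneq)$ has a
contranominal subcontext of dimension $t$, and $\BV(\mathbb D_t)$ has no doubly
reducible element. In particular, $b(\mathbb D_t)\le3$.
\end{lemma}

\begin{proof}
The objects $\{i\}$ and the attributes $[t]\setminus\{i\}$ form a contranominal
subcontext, as $t\ge3$.

The extent of an attribute $B$ is $B'=\Pow(B)\setminus\{B\}$. Every extent is an
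intersection of such sets, so it has the form $\Pow(B)$ or $B'$ for some
$B\subseteq[t]$. In particular, extents are closed under taking subsets.

Consider an extent of the form $\Pow(B)$. A strictly smaller extent does not
contain $B$, so it is contained in the extent $B'$. Hence $\Pow(B)$ is not the
supremum of two strictly smaller extents. This case includes $B'$ for $|B|=1$,
which equals $\Pow(\emptyset)$.

Now consider $B'$ with $|B|\ne1$. We claim that every extent $X\supsetneq B'$
contains $B$, so that $B'$ is not the intersection of two strictly larger
extents. For $B=\emptyset$ this holds because $X$ is nonempty. For $|B|\ge2$,
write $X=\Pow(C)$ or $X=C'$. As $X$ contains all one-element subsets of $B$, we
have $B\subseteq C$. If $B\ne C$, then $B\in X$. If $B=C$, then $X\ne B'$ forces
$X=\Pow(B)$, and again $B\in X$.

Finally, $\{1,2\}$ is doubly reducible in $\Pow([k])$ for $k\ge4$, and a doubly
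reducible element of a sublattice is doubly reducible in the whole lattice. \qed
\end{proof}

\begin{lemma}
\label{lem:sum}
$b(\K_1+\K_2)\le b(\K_1)+b(\K_2)$ holds for all contexts $\K_1,\K_2$.
\end{lemma}

\begin{proof}
Let $(f_1,f_2)\colon\Pow([k])\to\BV(\K_1)\times\BV(\K_2)$ be a lattice embedding,
and let $Y_a=\{i\mid f_a(\{i\})\ne f_a(\emptyset)\}$ for $a=1,2$. Then
$Y_1\cup Y_2=[k]$. By Lemma~\ref{lem:injective}, $f_a$ is injective on
$\Pow(Y_a)$, so $|Y_a|\le b(\K_a)$. \qed
\end{proof}

\begin{theorem}
\label{thm:sharp}
For $1\le d\le n$, let $F(n,d)$ be the minimum of $b(\K)$ over all contexts with
$n$ objects and $n$ attributes that have a contranominal subcontext of dimension
$d$. Then
\[
  \left\lceil\frac{d}{15\,\ell(n,d)}\right\rceil\ \le\ F(n,d)\ \le\
  \frac{5d}{\ell(n,d)}+3.
\]
Thus $F(n,d)=\Theta\bigl(1+d/\log_2(2n/d)\bigr)$ with absolute constants.
\end{theorem}

\begin{proof}
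The lower bound is Theorem~\ref{thm:main}. For the upper bound it suffices to
use at most $n$ objects and at most $n$ attributes, since repeating rows and
columns does not change the concept lattice up to isomorphism. Write
$\ell=\ell(n,d)$.

If $n<8d$, then $\ell\le4$ and $b(\N^c(d))=d\le4d/\ell$.

If $n\ge8d$, let $t=\lfloor\log_2(n/d)\rfloor\ge3$ and $r=\lceil d/t\rceil\le d$.
Note that $\ell\le t+2\le5t/3$. Let $\K$ be the direct sum of $r$ copies of
$\mathbb D_t$. It has $r2^t\le n$ objects and equally many attributes. The
contranominal subcontexts of the summands combine to one of dimension $rt\ge d$.
By Lemmas~\ref{lem:block} and~\ref{lem:sum},
$b(\K)\le3r\le3d/t+3\le5d/\ell+3$. \qed
\end{proof}

\section{Interplay of Sublattices, Suborders and Subcontexts}
\label{sec:interplay}

\subsection{The Number of Concepts}

Together with the bound of Albano and Chornomaz, Theorem~\ref{thm:main} shows
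that a large concept lattice contains a large Boolean sublattice.

\begin{corollary}
\label{cor:size}
Let $\K=(G,M,I)$ have at least two concepts, and let $n=\min(|G|,|M|)$ and
$b=b(\K)$. Then
\[
  b\ \le\ \log_2|\BV(\K)|\ \le\ 15\,b\,\bigl(\log_2(4n/b)\bigr)^2.
\]
In particular, for every $\delta>0$ there is a $c>0$, depending only on $\delta$,
such that $|\BV(\K)|\ge2^{\delta n}$ implies $b\ge cn$.
\end{corollary}

\begin{proof}
The first inequality is clear. By duality assume $n=|M|$, and let $d=d(\K)$, so
$1\le b\le d\le n$. We recall the argument of~\cite{albano2015}. Every extent is
$N'$ for an inclusion-minimal $N\subseteq M$. For each $m\in N$, some object then
lacks $m$ and has all other attributes of $N$. This gives a contranominal
subcontext, so $|N|\le d$. Hence
$|\BV(\K)|\le\sum_{i\le d}\binom ni\le(\eu n/d)^d$. By Theorem~\ref{thm:main},
$d\le15\,b\,\ell(n,d)$. Both $\ell(n,d)$ and $\log_2(\eu n/d)$ are at most
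$\log_2(4n/b)$, which proves the second inequality. The last claim follows since
$\rho\,(\log_2(4/\rho))^2\to0$ as $\rho=b/n\to0$. \qed
\end{proof}

\subsection{Other Sublattices}
\label{sec:other}

Koyda and Stumme ask how far their findings extend beyond Boolean substructures.
For the problem studied here, every finite lattice can be treated. Let $P$ be a
lattice with at least two elements. Let $D_P(n)$ be the maximum of $d(\K)$ over
all contexts with $\min(|G|,|M|)\le n$ whose concept lattice has no sublattice
isomorphic to $P$. This function is eventually constant, logarithmic or linear.
The new part of this statement is the upper bound in ii) below. The other parts
are classical in substance, see Section~\ref{sec:related}.

\begin{theorem}
\label{thm:other}
Let $P$ be a lattice with $j\ge1$ $\vee$-irreducible elements, and let
$n\ge\max(8,j)$.
\begin{itemize}
\item[i)] If $P$ is distributive and has no doubly reducible element, then
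$D_P(n)=j-1$.
\item[ii)] If $P$ is distributive and has a doubly reducible element, then
\[
  \lfloor\log_2n\rfloor\le D_P(n)\le15\,(j-1)\lceil\log_2(2n)\rceil.
\]
\item[iii)] If $P$ is not distributive, then $D_P(n)=n$.
\end{itemize}
\end{theorem}

\begin{proof}
The context $\N^c(n)$ proves iii). So let $P$ be distributive. By Birkhoff's
representation theorem, $P$ has length $j$ and may be taken to be a sublattice
of $\Pow([j])$.

ii) If $\BV(\K)$ has no sublattice isomorphic to $P$, then $b(\K)\le j-1$, and
Theorem~\ref{thm:main} gives the upper bound. The lower bound follows from
Lemma~\ref{lem:block} with $t=\lfloor\log_2n\rfloor$.

i) The lattice $\BV(\N^c(j-1))$ is too short to contain $P$. Conversely, let
$\K$ have a contranominal subcontext of dimension $j$. Consider the maps
$f\colon P\to\BV(\K)$ that preserve binary suprema and satisfy
$\varphi_1(T)\le f(T)\le\varphi_2(T)$ for all $T\in P$. The restriction of
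$\varphi_1$ is one of them. Let $f$ be maximal among them in the pointwise
order. It is injective by~\eqref{eq:trace}, and we show that it preserves infima.

Let $U,V\in P$ be incomparable, $W=U\cap V$ and $z=f(U)\wedge f(V)$. Then
$f(W)\le z\le\varphi_2(W)$. Since $W$ is not doubly reducible, it is not the
union of two strictly smaller members of $P$. So for $X,Y\in P$, the inclusion
$W\subseteq X\cup Y$ implies $W\subseteq X$ or $W\subseteq Y$. Define
$f^*(X)=f(X)\vee z$ if $W\subseteq X$, and $f^*(X)=f(X)$ otherwise. Then $f^*$
preserves binary suprema and $f\le f^*\le\varphi_2$. By maximality $f^*=f$, so
$f(W)=z$. \qed
\end{proof}

\subsection{Counting Boolean Suborders}

Let $\mathcal{SRB}_k(\K)$ be the set of contranominal subcontexts of dimension
$k$, and let $\mathcal{SOB}_k(\BV(\K))$ be the set of Boolean suborders of
dimension $k$. A context is \emph{clarified} if $\gamma$ and $\mu$ are injective.
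Koyda and Stumme \cite[Sect.~6.1]{koyda2021} conjecture that for clarified
contexts the first set is never larger than the second. A combination of the two
embeddings settles this.

\begin{theorem}
\label{thm:conjecture}
Let $k\ge1$. The inequality
$|\mathcal{SRB}_k(\K)|\le|\mathcal{SOB}_k(\BV(\K))|$ holds for all clarified
contexts $\K$ iff $k\ge3$.
\end{theorem}

\begin{proof}
Let $k\ge3$, and let $h_1,\dots,h_k$ and $m_1,\dots,m_k$ form a contranominal
subcontext. For $T\subseteq[k]$ put $\theta(T)=\varphi_1(T)$ if $|T|\le1$, and
$\theta(T)=\varphi_2(T)$ otherwise. The map $\theta$ is monotone since
$\varphi_1\le\varphi_2$, and it is an order embedding by~\eqref{eq:trace}. The
atoms of its image are the $\gamma h_i$. As $k-1\ge2$, the coatoms are the
$\mu m_i$. In a clarified context the image therefore determines the subcontext,
which proves the inequality.

For $k=1$ take $([4],[4],=)$. It has $12$ non-incident pairs, while its concept
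lattice has only $4+4+1=9$ two-element chains.

For $k=2$ take $(Q,Q,\le)$, where $Q$ is the disjoint union of two chains
$a_1<a_2$ and $c_1<c_2$. The nine subcontexts $[\{a_i,c_j\},\{a_p,c_q\}]$ with
$i\le p$ and $j\le q$ are contranominal. The concept lattice is $Q$ with a top
and a bottom added. Its Boolean suborders of dimension $2$ are the four sets
$\{0,a_i,c_j,1\}$. Both contexts are clarified. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that a contranominal subcontext of dimension $d$ in an
$n\times n$ context forces a Boolean sublattice whose dimension has order
$1+d/\log_2(2n/d)$, and in general no more. The sublattice is the image of a
Boolean subcontext under one of the two standard embeddings. As a consequence,
every fixed distributive lattice is forced as a sublattice by a contranominal
subcontext of dimension $O(\log n)$. We have also decided the counting conjecture
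of Koyda and Stumme in all positive dimensions.

Two questions remain open. First, we do not know whether the square in
Corollary~\ref{cor:size} is needed. In particular, is the number of concepts
polynomial in $n$ if there is no Boolean sublattice of dimension four? Our bound
is $n^{O(\log n)}$. Second, we have not optimized the constants in
Theorem~\ref{thm:sharp}. Does $F(n,d)\,\ell(n,d)/d$ converge when $n/d$ and
$d/\ell(n,d)$ both tend to infinity?

\end{document}
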